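\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algpseudocode}
\usepackage[section]{algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}\,}
\newcommand{\hA}{\widehat{A}_N}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\tB}{\widetilde{B}}
\newcommand{\Pp}{\Pi_\perp}
\newcommand{\bu}{\bar u}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\up}{\mathrm{up}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}

\title{Mixed precision Nystr\"om approximation with small shifts\\ and condition-free error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
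The single-pass Nystr\"om method approximates an $n\times n$ positive semidefinite matrix $A$ from one product $A\Omega$, which may be formed in a low precision $u_p$. The known error bound for the shifted implementation, due to Carson and Dau\v{z}ickait\.{e}, is of first order and contains a condition number and large powers of the dimensions. We prove a bound, valid to all orders, in which neither the conditioning of $A$ nor its alignment with $\Omega$ amplifies the rounding errors. We then show that for Gaussian $\Omega$ the shift can be about $n$ times smaller than worst-case analysis requires, provided the two triangles of $A$ are multiplied separately. With high probability, the spectral norm error is then at most a constant times the classical exact arithmetic bound, plus $O(\epsilon)\|A\|_F$, plus a working precision term. Here $\epsilon=O(u_p\log n)$ for pairwise summation, and $\epsilon=O(u_p)$ if sums are accumulated in a sufficiently high precision. The result holds for round to nearest and uses no statistical model of rounding errors. Examples show that the order $u_p\|A\|_F$ is optimal and that it cannot be derived from the standard model of floating point arithmetic alone.
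\end{abstract}

\section{Introduction}

Let $A\in\R^{n\times n}$ be symmetric positive semidefinite and let $\Omega\in\R^{n\times k}$ be a sketching matrix. We study the floating point computation of the Nystr\"om approximation
\begin{equation}\label{eq:nys}
A_N=A\Omega\,(\Omega^TA\Omega)^\dagger\,\Omega^TA .
\end{equation}
It needs only one pass over $A$, which makes it useful for streaming data \cite{TYUC} and for preconditioning \cite{FTU}; see \cite{GM,HMT} for background. Because $\Omega^TA\Omega$ is often numerically singular, the usual implementation \cite{Li,TYUC} approximates $A_\nu=A+\nu I$ and subtracts the shift $\nu$ at the end.

Carson and Dau\v{z}ickait\.{e} \cite{CD} analysed this implementation with $A\Omega$ computed in precision $u_p$ and the remaining steps in a working precision $u\le u_p$. Their main result \cite[Theorem 2.1]{CD} is the first order estimate
\begin{equation}\label{eq:CD}
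\|A-\hA\|_F\lesssim\|A_\nu-(A_\nu)_N\|_F+k^{1/2}\,\widetilde\gamma_n^{(p)}\,\kappa_2(A_k+\nu I_k)\,\widetilde\kappa(\Omega)^2\,\|A\|_F
\end{equation}
for the computed approximation $\hA$. Here $\widetilde\gamma_n^{(p)}$ is of order $nu_p$, and $\kappa_2(A_k+\nu I_k)=(\lambda_1+\nu)/(\lambda_k+\nu)$, where $\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues of $A$. Also $\widetilde\kappa(\Omega)=\|\Omega\|_F\|(W^T\Omega)^\dagger\|_2$, where $W$ holds the leading $k$ eigenvectors. For Gaussian $\Omega$, $\widetilde\kappa(\Omega)^2$ is typically of order $nk^2$.

To our knowledge, \eqref{eq:CD} is still the best available bound for this algorithm; see the recent account \cite{Carson26}. Condition-free bounds exist for other algorithms. Nakatsukasa \cite{Nak} treats the generalised Nystr\"om method, which uses two independent sketches. Bucci, Nakatsukasa and Park \cite{BNP} single out the condition number as the weakness of \eqref{eq:CD}, and avoid it by truncating the core matrix and sampling columns of locally maximal volume. Both analyses use one precision and suppress polynomial factors in $n$. Such factors matter in half precision, where $nu_p\ge1$ already for $n=2048$.

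Both terms of \eqref{eq:CD} need attention. The second is large when the spectrum decays quickly. The first hides the cost of the shift, which a Gaussian sketch can magnify by $n/k$. A shift that dominates the worst-case error of the product is therefore too large to give good accuracy in low precision.

Our contributions address the two terms in turn. Theorem~\ref{th:det} is deterministic and applies to every full rank $\Omega$. It replaces the factor $k^{1/2}\kappa_2(A_k+\nu I_k)\widetilde\kappa(\Omega)^2$ by a constant, at the price of a factor $1+4\theta$ on the first term, where $\theta$ is the ratio of the rounding error level to the shift. Theorem~\ref{th:main} is our main result. For Gaussian $\Omega$, and with the two triangles of $A$ multiplied separately, it gives
\[
\|A-\hA\|_F\le(1+4\theta)\|A_\nu-(A_\nu)_N\|_F+4\delta\qquad\text{with}\qquad\nu\approx\frac{3k}{\theta n}\,\delta
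\]
with high probability. Apart from a working precision term, $\delta=\epsilon\|A\|_F$, where $\epsilon$ is the relative error that a single term can accumulate in an inner product. This shift is so small that the total error, including the cost of the shift, carries no power of $n$ in front of $\epsilon$. The same holds for the distance from $\hA$ to the unshifted approximation $A_N$.

Section~\ref{sec:nys} contains the analysis and Section~\ref{sec:prec} applies it to preconditioning. Section~\ref{sec:ex} gives examples that limit further improvement, and Section~\ref{sec:con} concludes.

\section{Nystr\"om approximation}\label{sec:nys}

Throughout, $\|\cdot\|$ is either the spectral or the Frobenius norm, so $\|I_k\|$ is $1$ or $k^{1/2}$. We write $\preceq$ for the semidefinite order, $\sym(X)=(X+X^T)/2$, and
\[
E=A-A_N,\qquad E_\nu=A_\nu-(A_\nu)_N,\qquad R(X)=(I-X\Omega^T)A(I-X\Omega^T)^T\quad(X\in\R^{n\times k}).
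\]
With $Z_0=A\Omega(\Omega^TA\Omega)^\dagger$, completing the square gives the variational description of the Schur complement \cite{AT}:
\begin{equation}\label{eq:square}
R(X)=E+(X-Z_0)\,\Omega^TA\Omega\,(X-Z_0)^T\succeq E\succeq0 .
\end{equation}

For $1\le r\le k$, write the eigendecomposition as $A=W_1\Lambda_1W_1^T+W_2\Lambda_2W_2^T$, with the $r$ largest eigenvalues in $\Lambda_1$, and put $\Omega_i=W_i^T\Omega$. If $\Omega_1$ has full row rank, let $X_r=W_1(\Omega_1^\dagger)^T$ and $K=\Lambda_2^{1/2}\Omega_2\Omega_1^\dagger$. Then $(I-X_r\Omega^T)W_1=0$ and $(I-X_r\Omega^T)W_2\Lambda_2^{1/2}=W_2\Lambda_2^{1/2}-W_1K^T$, so
\begin{equation}\label{eq:br}
\|E\|\le\|R(X_r)\|=\|\Lambda_2+KK^T\|=:b_r .
\end{equation}
This is the classical structural bound behind the exact arithmetic estimates in \cite{FTU,GM,HMT}. We use it as the benchmark for Algorithm~\ref{alg}, which is the algorithm analysed in \cite{CD}.

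\begin{algorithm}[ht]
\caption{Shifted single-pass Nystr\"om approximation, $\hA=U\Theta U^T$}\label{alg}
\begin{algorithmic}[1]
\State $Y=A\Omega$ \Comment{precision $u_p$; all later steps use precision $u$}
\State Choose the shift $\nu$
\State $Y_\nu=Y+\nu\Omega$
\State $B=\Omega^TY_\nu$
\State Factor $\sym(B)=C^TC$ by the Cholesky algorithm
\State Solve $FC=Y_\nu$ by substitution
\State Compute the thin SVD $F=U\Sigma V^T$
\State $\Theta=\max(0,\Sigma^2-\nu I)$
\end{algorithmic}
\end{algorithm}

\subsection{Finite precision analysis}\label{sec:model}

Hats mark computed quantities, $\gamma_j=ju/(1-ju)$, and $\gamma_j^{(p)}$ is defined likewise with $u_p$. The inputs $A$ and $\Omega$ are real matrices, and rounding them counts as part of the algorithm. In particular, the stored copy of $A$ need not be semidefinite. We assume that
\begin{enumerate}
\item the arithmetic is binary and obeys the standard model \cite[Section 2.2]{Higham}, without overflow or underflow;
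\item steps 7 and 8 are exact, as in \cite{CD};
\item $1\le k<n$, $u\le u_p$, and $\bu:=4(n+k^2)u\le1/100$;
\item $\sigma:=\sigma_{\min}(\Omega)>0$, and $\nu>0$ is a floating point number.
\end{enumerate}
The error in step 1 is denoted by $\Delta=\hY-A\Omega$.

For the main result we also fix how step 1 is evaluated. Write $A=L+D+L^T$ with $L$ strictly lower triangular and $D$ diagonal. The \emph{split product} computes $\hY_\lo\approx L\Omega$ and $\hY_\up\approx L^T\Omega$ in low precision and then forms
\begin{equation}\label{eq:split}
\hY=fl\big(fl(\hY_\lo+\hY_\up)+fl(D\Omega)\big)
\end{equation}
in precision $u$. It needs one pass over $A$ and the same number of operations as the ordinary product. Only $O(nk)$ of them move to the working precision, and only the diagonal of $A$ is stored in that precision.

Each entry of $\hY_\lo$ and $\hY_\up$ is an inner product, summed along a tree that does not depend on $\Omega$. We require each rounding to be a fixed \emph{odd} function, as it is for round to nearest with ties to even and for round towards zero. Different operations may use different precisions. We let $\epsilon$ be any number such that
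\[
(1+u_1)\cdots(1+u_j)\le1+\epsilon
\]
whenever one term of an inner product passes through roundings with unit roundoffs $u_1,\dots,u_j$, including the conversions of its two operands. For trees of height $h$ in precision $u_p$ we may take $\epsilon=\gamma^{(p)}_{h+4}$, and pairwise summation has $h\le\lceil\log_2n\rceil$. If the operands are in precision $u_p$ and the arithmetic is sufficiently more accurate, then $\epsilon\approx2u_p$.

\subsection{Preliminary results}

Let $\Pi$ be the orthogonal projector onto the range of $\Omega$, let $\Pp=I-\Pi$, and define
\[
B=\Omega^TA_\nu\Omega,\qquad Z=A_\nu\Omega B^{-1},\qquad G=E_\nu-E-\nu\Pp=A_N+\nu\Pi-(A_\nu)_N .
\]
The matrix $G$ measures the cost of the shift in exact arithmetic. The weighted pseudoinverse $Z$ is the source of the condition number in \eqref{eq:CD}. Our first lemma shows that $Z$ can be large only when $G$ is.

\begin{lemma}\label{lem:shift}
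For every $X\in\R^{n\times k}$,
\begin{equation}\label{eq:G}
G\succeq\nu\sigma^2\,\Pp ZZ^T\Pp,\qquad E+G\preceq\Pp\big(R(X)+\nu\|\Omega\|_2^2XX^T\big)\Pp .
\end{equation}
Moreover, $\nu\sigma^2\|Z^TZ\|\le\nu\|I_k\|+\|G\|$, and $\nu\sigma^2\|Z^TZ\|\le\|E_\nu\|$ if $n\ge2k$.
\end{lemma}

\begin{proof}
Since $E\Omega=E_\nu\Omega=0$, each of $E$, $E_\nu$ and $G$ is unchanged by multiplication with $\Pp$. Apply \eqref{eq:square} to $A_\nu$, multiply on both sides by $\Pp$, and use $\Pp\Omega=0$. This gives
\[
E+G+\Pp(X-Z)B(X-Z)^T\Pp=\Pp\big(R(X)+\nu X\Omega^T\Omega X^T\big)\Pp ,
\]
which implies the second inequality in \eqref{eq:G}. The first follows by taking $X=Z$ and using $R(Z)\succeq E$.

Next, $\Omega^TZ=I_k$ implies $\Pi Z=\Omega(\Omega^T\Omega)^{-1}$, so $\nu\sigma^2Z^TZ\preceq\nu I_k+\nu\sigma^2Z^T\Pp Z$. By \eqref{eq:G},
\[
\nu\sigma^2\lambda_i(Z^TZ)\le\nu+\lambda_i(G),\qquad i=1,\dots,k .
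\]
For $i\le n-k$, the right-hand side is the $i$th largest eigenvalue of $\nu\Pp+G\preceq E_\nu$. Both norm bounds follow.
\end{proof}

For a Gaussian sketch, the weighted pseudoinverse can also be bounded uniformly in $A$. The proof combines a leave-one-out formula, of the kind used in \cite{ET}, with the rotation argument of Sankar, Spielman and Teng \cite{SST}. Below, $g$ is a standard normal variable, and a Gaussian matrix has independent standard normal entries.

\begin{lemma}\label{lem:pinv}
Let $\Omega$ be Gaussian and $0<p<1$. With probability at least $1-p$ there is an $X$ with $R(X)=E$ and $\|X\|_F^2\le12k/p^2$. Consequently, $\|G\|_F\le12k\nu\|\Omega\|_2^2/p^2$.
\end{lemma}

\begin{proof}
Suppose first that $A$ has rank at least $k$, and take $X=Z_0$. Let $\omega$ be the first column of $\Omega$, and let $S\succeq0$ be the Nystr\"om error of $A$ for the other $k-1$ columns. Then $S$ is nonzero and independent of $\omega$. Block inversion gives $Z_0e_1=S\omega/(\omega^TS\omega)$ almost surely. If $v$ is a unit leading eigenvector of $S$, then
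\[
\|Z_0e_1\|_2^2\le\frac{\|S\|_2}{\omega^TS\omega}\le\frac1{(v^T\omega)^2},\qquad v^T\omega\sim N(0,1).
\]
Replacing $\Omega$ by $\Omega O$, with $O$ orthogonal, replaces $Z_0$ by $Z_0O$. Hence, for fixed $x\in\R^k$, $\|Z_0x\|_2$ is stochastically dominated by $\|x\|_2/|g|$. Now let $x$ be an independent Gaussian vector and let $t>0$. The identity $\Ex e^{-b^2/(2g^2)}=e^{-|b|}$ gives
\[
1-tk^{1/2}\le\Ex e^{-t\|x\|_2}\le\Ex e^{-t^2\|Z_0x\|_2^2/2}=\Ex\det(I+t^2Z_0^TZ_0)^{-1/2}\le\Ex(1+t^2\|Z_0\|_F^2)^{-1/2}.
\]
The last expression is at most $1-\frac12\Pr(t^2\|Z_0\|_F^2\ge3)$. Choosing $t=p/(2k^{1/2})$ proves the claim.

If the rank is less than $k$, apply this argument to an orthogonal projector of rank $k$ whose range contains that of $A$. The resulting $X$ satisfies $(I-X\Omega^T)A=0$, so $R(X)=E=0$. In both cases the bound on $G$ follows from \eqref{eq:G}.
\end{proof}

The next lemma is what permits a small shift. It shows that $\Omega^T\Delta$ is smaller than the estimate $\|\Omega\|_2\|\Delta\|_F$ by a factor of about $(n/k)^{1/2}$. Random data and summation trees have been used in \cite{HI,HM} together with a stochastic model of the rounding errors. Jeendgar, Flint and Anzt \cite{JFA} observed that the signs of a sparse sketch cancel conversion errors even under round to nearest. We propagate this sign symmetry through the whole tree, and we use the splitting to make $\Omega^T\Delta$ a sum of two martingales, up to working precision errors.

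\begin{lemma}\label{lem:split}
Let $\Omega$ be Gaussian and let $\hY$ be the split product, with $\epsilon\le1/10$. Let $s>0$, $m=k^{1/2}+2s^{1/2}$ and $a=\|A\|_F$. With probability at least $1-5e^{-s}$ we have $\Delta=\Delta'+\Delta''$, where
\[
\|\Delta'\|_F\le\sqrt2\,m\epsilon a,\qquad\|\Omega^T\Delta'\|_F\le2m^2\epsilon a,\qquad\|\Delta''\|_F\le8mua,\qquad\|\hY\|_F\le2ma .
\]
\end{lemma}

\begin{proof}
Let $\Delta_\lo=\hY_\lo-L\Omega$, $\Delta_\up=\hY_\up-L^T\Omega$ and $\Delta'=\Delta_\lo+\Delta_\up$. We use the chi-square tail bound in the following form. If $\xi\ge0$, $d>0$, and $\Ex e^{\lambda\xi}\le(1-2\lambda)^{-d/2}$ for $0\le\lambda<1/2$, then
\begin{equation}\label{eq:chi}
\Pr\big(\xi^{1/2}>d^{1/2}+(2s)^{1/2}\big)\le e^{-s}.
\end{equation}
Indeed, for $y>d^{1/2}$, Markov's inequality with $1-2\lambda=d/y^2$ and the bound $\log t\le t-1$ give $\Pr(\xi>y^2)\le\exp(-(y-d^{1/2})^2/2)$.

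\emph{Part 1. One inner product.} Define the norm
\[
\|x\|_g=\sup_{q=1,2,\dots}\big(\Ex x^{2q}/\Ex g^{2q}\big)^{1/(2q)}
\]
on random variables. If $x$ and $y$ are independent and symmetric, the odd terms in the binomial expansion of $\Ex(x+y)^{2q}$ vanish, and so $\|x+y\|_g^2\le\|x\|_g^2+\|y\|_g^2$.

Consider the computation of $\sum_lc_l\omega_l$, with fixed $c_l$ and independent standard normal $\omega_l$. For a node $v$ of its tree, let $y_v$ be the exact partial sum and $d_v$ the error in the computed one. Let $a_v$ be the Euclidean norm of the coefficients below $v$, so that $\|y_v\|_g=a_v$. Let $1+\epsilon_v$ be the largest product of factors $1+u_i$ along a path from a leaf up to and including $v$. We claim that $\|d_v\|_g\le\epsilon_va_v$.

At a leaf this follows from $|d_v|\le\epsilon_v|c_l\omega_l|$. At an internal node, the errors of the children are odd functions of disjoint sets of the $\omega_l$. They are therefore independent and symmetric. By induction their sum $d$ satisfies $\|d\|_g\le\epsilon'a_v$, where $\epsilon'$ is the largest $\epsilon_w$ over the children $w$. The rounding at $v$ adds an error of modulus at most $u_v|y_v+d|$. Hence
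\[
\|d_v\|_g\le\big(\epsilon'+u_v(1+\epsilon')\big)a_v=\epsilon_va_v ,
\]
which proves the claim. In particular, $\|(\Delta_\lo)_{ij}\|_g\le\epsilon\|L_{i,:}\|_2$.

\emph{Part 2. The size of $\Delta_\lo$.} We may assume $\epsilon\|L\|_F>0$. If $\|x\|_g\le1$, the exponential series gives $\Ex e^{\lambda x^2}\le(1-2\lambda)^{-1/2}$. The squared norm of a column of $\Delta_\lo$, divided by $\epsilon^2\|L\|_F^2$, is a convex combination of such squares $x^2$, with weights $\|L_{i,:}\|_2^2/\|L\|_F^2$. By Jensen's inequality it obeys the same exponential moment bound. The columns are independent, so \eqref{eq:chi} applies with $d=k$. Since $\|L\|_F^2\le a^2/2$, with probability at least $1-e^{-s}$,
\begin{equation}\label{eq:V}
\|\Delta_\lo\|_F^2\le V:=m^2\epsilon^2a^2/2 .
\end{equation}

\emph{Part 3. The size of $\Omega^T\Delta_\lo$.} Let $\omega_i^T$ and $d_i^T$ now denote the rows of $\Omega$ and $\Delta_\lo$. Because $L$ is strictly lower triangular, $d_i$ depends only on $\omega_1,\dots,\omega_{i-1}$. Put $\widetilde d_i=d_i$ if $\sum_{l\le i}\|d_l\|_2^2\le V$, and $\widetilde d_i=0$ otherwise. Then $\widetilde d_i$ has the same dependence property. The matrix $\widetilde\Delta$ with these rows always satisfies $\|\widetilde\Delta\|_F^2\le V$, and it equals $\Delta_\lo$ when \eqref{eq:V} holds.

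We use the method of mixtures \cite{dlP}. Take an independent $k\times k$ Gaussian matrix $\Gamma$ and set
\[
\zeta=\sum_i\omega_i^T\Gamma\widetilde d_i=\tr(\Gamma^T\Omega^T\widetilde\Delta),\qquad q=\sum_i\|\Gamma\widetilde d_i\|_2^2 .
\]
Integrating out $\omega_n,\dots,\omega_1$ in turn gives $\Ex e^{2t\zeta-2t^2q}=1$. For $4t^2V<1$, integration over $\Gamma$ and the Cauchy--Schwarz inequality therefore yield
\[
\Ex e^{t^2\|\Omega^T\widetilde\Delta\|_F^2/2}=\Ex e^{t\zeta}\le\big(\Ex e^{2t^2q}\big)^{1/2}
=\big(\Ex\det(I-4t^2\widetilde\Delta^T\widetilde\Delta)^{-k/2}\big)^{1/2}\le(1-4t^2V)^{-k/4}.
\]
Thus \eqref{eq:chi} applies to $\|\Omega^T\widetilde\Delta\|_F^2/(4V)$ with $d=k/2$. With probability at least $1-e^{-s}$,
\[
\|\Omega^T\widetilde\Delta\|_F\le(2V)^{1/2}m=m^2\epsilon a .
\]
Reversing the order of the rows gives the same two estimates for $\Delta_\up$. This proves the bounds on $\Delta'$, outside four events of probability at most $e^{-s}$ each.

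\emph{Part 4. The final additions.} The argument of Part 2, applied to the matrix obtained by stacking $L$, $L^T$ and $D$, shows that
\[
\|L\Omega\|_F^2+\|L^T\Omega\|_F^2+\|D\Omega\|_F^2\le m^2a^2
\]
with probability at least $1-e^{-s}$. Then $\|\hY_\lo\|_F+\|\hY_\up\|_F+\|D\Omega\|_F\le(\sqrt3+\sqrt2\,\epsilon)ma\le1.88\,ma$. By \eqref{eq:split}, $|\Delta''|\le\gamma_4(|\hY_\lo|+|\hY_\up|+|D\Omega|)$ entrywise, and the last two bounds follow.
\end{proof}

\subsection{Finite precision error bounds}

We begin with a deterministic statement, which allows any method of computing $\hY$. The working precision errors in steps 3--5 enter through
\[
\rho=\bu\,\|\Omega\|_F\big(\|\hY\|_F+\nu\|\Omega\|_F\big).
\]

\begin{theorem}\label{th:det}
Let assumptions 1--4 hold, and suppose that $\alpha$ satisfies
\begin{equation}\label{eq:hyp}
\|\Omega^T\Delta\|_2+\rho\le\alpha\le\tfrac12\lambda_{\min}(\Omega^TA_\nu\Omega).
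\end{equation}
Put
\[
\theta=\frac{\alpha}{\nu\sigma^2},\qquad\eta=\frac{4\|\Delta\|_F^2}{\alpha}+60u\big(k^{1/2}\|A\|_F+k\nu\big).
\]
Then Algorithm~\ref{alg} runs to completion, and
\begin{equation}\label{eq:det1}
\|(A_N-\hA)-G\|\le4\theta\|G\|+(2+4\theta)\nu\|I_k\|+\eta .
\end{equation}
If $n\ge3k$, then also
\begin{equation}\label{eq:det2}
\|A-\hA\|\le\|E_\nu\|+4\alpha\|Z^TZ\|+\eta\le(1+4\theta)\|E_\nu\|+\eta .
\end{equation}
\end{theorem}

Before the proof, we compare this with \eqref{eq:CD}. The second inequality in \eqref{eq:hyp} holds for every $A$ once $\theta\le1/2$. Suppose that $\|\Delta\|_F\le\gamma\|A\|_F\|\Omega\|_F$. The ordinary product satisfies this with $\gamma=\gamma_n^{(p)}$, or with $\gamma_{n+3}^{(p)}$ if the inputs must be rounded. Then, for $n\ge3k$ and $\theta\le1/2$, the condition
\begin{equation}\label{eq:worst}
\theta\nu\sigma^2\ge\gamma\|A\|_F\|\Omega\|_F^2+\rho
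\end{equation}
implies
\begin{equation}\label{eq:worstbound}
\|A-\hA\|_F\le(1+4\theta)\|E_\nu\|_F+4\gamma\|A\|_F+60u\big(k^{1/2}\|A\|_F+k\nu\big).
\end{equation}
Up to constants, \eqref{eq:worst} is the sufficient condition on the shift found in \cite[Section 2.5]{CD}. For $n<3k$, \eqref{eq:det1} and $0\preceq G\preceq E+G\preceq E_\nu$ give the same bound with $4\nu k^{1/2}$ added.

The theorem also contains a bound of the form \eqref{eq:CD}. Take $\alpha$ equal to the right-hand side of \eqref{eq:worst}, and insert the estimate $\|Z\|_2^2\le\kappa_2(A_k+\nu I_k)\|(W^T\Omega)^\dagger\|_2^2$ from \cite[Section 2.2]{CD} in the middle expression of \eqref{eq:det2}.

\begin{proof}
We first collect the rounding errors into a perturbation $\Delta_1$ of $A_\nu\Omega$ and a perturbation $\Delta_2$ of $B$. We then bound their effect in the semidefinite order, using an exact identity, and finally remove the shift. One estimate is deferred to Appendix~\ref{app}.

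\emph{Part 1. Step-by-step analysis.} Put $w=\|\Omega\|_F$ and $T=\|\hY\|_F+\nu w$, so that $\rho=\bu wT$. By assumption 3, $\gamma_j\le1.011ju$ and $\gamma_j\le0.011$ for $j\le n+5$. Including the rounding of $\Omega$, steps 3 and 4 and the symmetrisation give
\begin{align*}
\hY_\nu&=A_\nu\Omega+\Delta+\Delta_\nu,&\|\Delta_\nu\|_F&\le\gamma_3T,\\
\tB&=B+\sym(\Omega^T\Delta)+\Delta_B,&\|\Delta_B\|_F&\le\gamma_{n+5}\,wT,
\end{align*}
where $\tB$ is the symmetric matrix passed to the Cholesky algorithm. The same componentwise estimates give $\tr\tB\le(1+\gamma_{n+5})wT$.

By \eqref{eq:hyp}, $\lambda_{\min}(\tB)\ge\alpha\ge\rho$. After scaling $\tB$ to unit diagonal, its smallest eigenvalue is thus at least $\rho/\tr\tB\ge3.9k^2u$. This exceeds $k\gamma_{k+1}/(1-\gamma_{k+1})$, which is Demmel's condition for the factorisation to succeed \cite[Theorem 10.7]{Higham}. By \cite[Theorem 10.3]{Higham},
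\[
M:=\hC^T\hC=\tB+\Delta_C,\qquad|\Delta_C|\le\gamma_{k+1}|\hC|^T|\hC| .
\]
Taking traces gives $\|\hC\|_F^2\le1.03\,wT$. Consequently $\|\Delta_B\|_F+\|\Delta_C\|_F\le1.05(n+k+6)uwT\le\rho$, and
\begin{equation}\label{eq:M}
M=B+\Delta_2,\qquad\|\Delta_2\|_2\le\alpha,\qquad M\succeq\tfrac12B\succeq\alpha I .
\end{equation}
Applying \cite[Theorem 8.5]{Higham} to each row in step 6, we obtain
\begin{equation}\label{eq:F}
\hF\hC=A_\nu\Omega+\Delta_1,\qquad\Delta_1=\Delta+\Delta_\nu+\Delta_F,\qquad\|\Delta_F\|_F\le\gamma_k\|\hF\|_F\|\hC\|_F .
\end{equation}
Appendix~\ref{app} shows that
\begin{equation}\label{eq:D1}
3\|\Delta_1\|_F^2/\alpha\le\eta .
\end{equation}

\emph{Part 2. The computed approximation.} Let $H=\hF\hF^T$ and $N=\Delta_1-Z\Delta_2$. Then $A_\nu\Omega+\Delta_1=ZM+N$ and $H=(ZM+N)M^{-1}(ZM+N)^T$. Since $(A_\nu)_N=ZBZ^T$, expanding gives
\[
H-(A_\nu)_N=-Z\Delta_2Z^T+Z\Delta_1^T+\Delta_1Z^T+NM^{-1}N^T .
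\]
By \eqref{eq:M},
\begin{gather*}
\pm Z\Delta_2Z^T\preceq\alpha ZZ^T,\qquad\pm(Z\Delta_1^T+\Delta_1Z^T)\preceq\alpha ZZ^T+\alpha^{-1}\Delta_1\Delta_1^T,\\
0\preceq NM^{-1}N^T\preceq2\alpha ZZ^T+2\alpha^{-1}\Delta_1\Delta_1^T .
\end{gather*}
Therefore
\begin{equation}\label{eq:loewner}
\pm\big(H-(A_\nu)_N\big)\preceq4\alpha ZZ^T+3\alpha^{-1}\Delta_1\Delta_1^T .
\end{equation}
If $X$ is symmetric and $\pm X\preceq X'$, then $\|X\|\le\|X'\|$, as one sees by comparing diagonals in an eigenbasis of $X$. Hence
\begin{equation}\label{eq:H}
\|H-(A_\nu)_N\|\le4\alpha\|Z^TZ\|+\eta .
\end{equation}

\emph{Part 3. Removing the shift.} Steps 7 and 8 give $0\preceq H-\hA\preceq\nu UU^T$. By the definition of $G$,
\begin{equation}\label{eq:dec}
A_N-\hA=G-\nu\Pi+(H-\hA)+\big((A_\nu)_N-H\big).
\end{equation}
Together with \eqref{eq:H} and Lemma~\ref{lem:shift}, this proves \eqref{eq:det1}.

For \eqref{eq:det2}, put $J=\nu I-(H-\hA)$, so that
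\[
A-\hA=(E_\nu-J)+\big((A_\nu)_N-H\big).
\]
It suffices to show that $\|E_\nu-J\|\le\|E_\nu\|$. We have $0\preceq J\preceq\nu I$, $\tr J\ge(n-k)\nu$ and $E_\nu\succeq\nu\Pp$. For the spectral norm, the claim follows from $-\nu I\preceq E_\nu-J\preceq E_\nu$ and $\|E_\nu\|_2\ge\nu$. For the Frobenius norm, $\tr(\Pp J)\ge\tr J-k\nu$, and so
\[
\|E_\nu-J\|_F^2-\|E_\nu\|_F^2\le\nu\tr J-2\nu\tr(\Pp J)\le-(n-3k)\nu^2\le0 .\qedhere
\]
\end{proof}

The shift in \eqref{eq:hyp} has to dominate only $\Omega^T\Delta$, while $\Delta$ itself enters $\eta$ quadratically. Lemma~\ref{lem:split} lets us exploit this.

\begin{theorem}\label{th:main}
Let $A\ne0$ be positive semidefinite, let $\Omega$ be Gaussian, and let step 1 of Algorithm~\ref{alg} be the split product. For $s>0$ and $0<\theta\le1/2$, put
\[
m=k^{1/2}+2s^{1/2},\qquad\delta=(\epsilon+2n^{1/2}\bu)\|A\|_F,\qquad\nu_0=\frac{3m^2\delta}{\theta\,(n^{1/2}-m)^2}.
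\]
Suppose that assumptions 1--4 hold, $m\le n^{1/2}/2$, $\epsilon\le1/10$, $27k\bu\le\theta$ and $\nu_0\le\nu\le2\nu_0$. Then the following hold, with an absolute constant $c$.
\begin{enumerate}
\item[(a)] With probability at least $1-7e^{-s}$, the algorithm runs to completion and
\[
\|A-\hA\|\le(1+4\theta)\|A_\nu-(A_\nu)_N\|+4\delta .
\]
\item[(b)] If $r\ge1$ and $r^{1/2}+(2s)^{1/2}\le k^{1/2}/2$, then with probability at least $1-8e^{-s}$,
\[
\|A-\hA\|\le(1+4\theta)\,b_r+c\,\theta^{-1}\|I_k\|\,\delta .
\]
\item[(c)] For $0<p<1$, with probability at least $1-7e^{-s}-p$,
\[
\|A_N-\hA\|_F\le c\,\theta^{-1}p^{-2}\,k\,m^2\,\delta .
\]
\end{enumerate}
\end{theorem}

Part (a) is the direct counterpart of \eqref{eq:CD}. Its shift is of order $k\epsilon\|A\|_F/n$ for fixed $\theta$ and $s$, whereas \eqref{eq:worst} forces $\nu\ge k\gamma\|A\|_F$. Parts (b) and (c) include the cost of the shift. In (b), the additional error is $O(\delta)$ in the spectral norm and $O(k^{1/2}\delta)$ in the Frobenius norm. Part (c) gives $\|A-\hA\|_F\le\|A-A_N\|_F+O(k^2\delta)$, with coefficient one on the unshifted error. No part restricts the spectrum or the rank of $A$.

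\begin{proof}
For a Gaussian $j\times l$ matrix with $j\ge l$, each of the events $\sigma_{\max}>j^{1/2}+l^{1/2}+t$ and $\sigma_{\min}<j^{1/2}-l^{1/2}-t$ has probability at most $e^{-t^2/2}$ \cite[Theorem II.13]{DS}. Put $\sigma_-=n^{1/2}-m\ge n^{1/2}/2$. With probability at least $1-7e^{-s}$, the conclusions of Lemma~\ref{lem:split} hold together with
\[
\sigma\ge\sigma_-,\qquad\|\Omega\|_2\le\tfrac32n^{1/2}\le3\sigma_- .
\]
We work on this event and write $a=\|A\|_F$. Note that $n>4k$ and $\bu\ge24u$. Using $\|\Omega\|_F\le k^{1/2}\|\Omega\|_2$, we find
\[
\|\Omega^T\Delta\|_2\le2m^2\epsilon a+12n^{1/2}mua,\qquad\rho\le3n^{1/2}\bu m^2a+9k\bu\nu\sigma_-^2 .
\]
Adding these and using $\nu\ge\nu_0$ and $27k\bu\le\theta$ gives
\[
\|\Omega^T\Delta\|_2+\rho\le2m^2\delta+\tfrac13\theta\nu\sigma_-^2\le\theta\nu\sigma_-^2 .
\]
Thus \eqref{eq:hyp} holds with $\alpha=\theta\nu\sigma^2\ge3m^2\delta$. Furthermore, $\|\Delta\|_F\le\sqrt2\,m\delta$, $\delta\ge96k^{1/2}ua$, and $\nu\le6\delta/\theta$. Hence
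\[
\eta\le\Big(\frac83+\frac{60}{96}+\frac{60\cdot6}{24\cdot27}\Big)\delta\le4\delta ,
\]
and (a) follows from \eqref{eq:det2}.

For the other parts, note that $\nu\|\Omega\|_2^2\le54m^2\delta/\theta$. By \eqref{eq:det1},
\[
\|A_N-\hA\|_F\le(1+4\theta)\|G\|_F+4\nu k^{1/2}+4\delta ,
\]
and Lemma~\ref{lem:pinv} proves (c). Also, \eqref{eq:det1} and $0\preceq G\preceq E+G$ imply
\[
\|A-\hA\|\le(1+4\theta)\|E+G\|+4\nu\|I_k\|+4\delta .
\]
Taking $X=X_r$ in \eqref{eq:G} and using \eqref{eq:br}, we obtain
\begin{equation}\label{eq:cost}
\|E+G\|\le b_r+\nu\|\Omega\|_2^2\,\|\Omega_1^\dagger\|_2^2\,\|I_r\| .
\end{equation}
The $r\times k$ matrix $\Omega_1$ is Gaussian. Under the hypothesis of (b), $\|\Omega_1^\dagger\|_2^2\le4/k$ with probability at least $1-e^{-s}$, and $m^2\le3k$. This proves (b).
\end{proof}

\subsection{Choosing the precision and the shift}

The shift $\nu_0$ depends on $A$ only through $\|A\|_F$, which can be accumulated during the single pass. We have not optimised $c$. When $r,s\ll k\ll n$ and $\nu=\nu_0$, the last term in \eqref{eq:cost} is close to $3\theta^{-1}\|I_r\|\delta$.

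Since $b_r\ge\lambda_{r+1}$, Theorem~\ref{th:main}(b) gives $\|A-\hA\|_2\le(1+(4+c)\theta)\,b_r$ whenever
\[
\epsilon+2n^{1/2}\bu\le\theta^2\,\lambda_{r+1}/\|A\|_F .
\]
This is a rigorous counterpart of the heuristic $u_p\ll n^{-1/2}\lambda_k/\lambda_1$ of \cite[Section 2.4]{CD}. It involves the target rank $r$ and not the sketch size $k$, so oversampling does not call for a higher precision $u_p$.

As an illustration, take $n=10^6$ and $k=10^3$, with operands in half precision, products and pairwise sums in single precision, and double working precision. Then $2n^{1/2}\bu<2\times10^{-6}$ and $\delta<10^{-3}\|A\|_F$. In \eqref{eq:CD}, the factor $k^{1/2}\widetilde\kappa(\Omega)^2$ alone is of order $10^{13}$.

\section{Preconditioning}\label{sec:prec}

For the system $(A+\mu I)x=b$ with $\mu>0$, the Nystr\"om preconditioner \cite{FTU} is given by
\[
P^{-1}=I-UU^T+(\widehat\lambda_k+\mu)\,U(\Theta+\mu I)^{-1}U^T,
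\]
where $\widehat\lambda_k$ is the smallest diagonal entry of $\Theta$. Section 3 of \cite{CD} bounds the resulting condition number in terms of $\|A_N-\hA\|_2$. The semidefinite estimate \eqref{eq:loewner} gives a bound with an explicit threshold for $\mu$.

\begin{corollary}
On the event of Theorem~\ref{th:main}(a), if $\theta\le1/8$ and $\mu>2\nu+4\delta$, then
\[
\kappa_2\big(P^{-1/2}(A+\mu I)P^{-1/2}\big)\le\frac{\widehat\lambda_k+\mu+\|A-\hA\|_2}{\mu-2\nu-4\delta}.
\]
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:shift} and $\Pi Z=\Omega(\Omega^T\Omega)^{-1}$,
\[
4\alpha ZZ^T\preceq8\alpha\big(\Pi ZZ^T\Pi+\Pp ZZ^T\Pp\big)\preceq8\theta(\nu\Pi+G)\preceq\nu\Pi+G .
\]
Then \eqref{eq:D1}, \eqref{eq:loewner}, \eqref{eq:dec} and $E\succeq0$ give $A-\hA\succeq-(2\nu+4\delta)I$. The eigenvalues of $P^{-1/2}(\hA+\mu I)P^{-1/2}$ are $\mu$ and $\widehat\lambda_k+\mu$, and $0\prec P^{-1}\preceq I$. Weyl's inequality completes the proof.
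\end{proof}

\section{Examples}\label{sec:ex}

The following examples can be evaluated exactly. In all of them $\mathbf 1\in\R^n$ is the vector of ones, and the range of $\Omega$ is that of a Gaussian matrix.

\subsection{Larger shifts}

Let $A=\mathbf 1\mathbf 1^T$ and $n\ge8k$. Then $\|A\|_F=n$ and $A_N=A$. Suppose that $\hY=A\Omega+\tau\Omega$ with $\tau\ge0$, and that the later steps are exact. Then $\hA\preceq(A_{\nu+\tau})_N$. Put $\ell=\|\Pi\mathbf 1\|_2^2$, and let $v$ be the unit vector along $\Pp\mathbf 1$. A direct calculation gives
\[
v^TAv=n-\ell,\qquad v^T(A_{\nu+\tau})_N\,v=\frac{(n-\ell)\,\ell}{\ell+\nu+\tau}.
\]
Since $\Ex\ell=k$, we have $\ell\le4k$ with probability at least $3/4$. In that case
\begin{equation}\label{eq:lower}
\frac{\|A-\hA\|_2}{\|A\|_F}\ge\frac{n-\ell}{n}\cdot\frac{\nu+\tau}{\ell+\nu+\tau}\ge\frac14\min\Big\{1,\frac{\nu+\tau}{\ell}\Big\}.
\end{equation}

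Take $\tau=0$. Any shift satisfying \eqref{eq:worst} causes a relative error of at least $\frac14\min\{1,n\gamma/4\}$. The experiments in \cite{CD} use an orthonormal $\Omega$ and $\nu=2u_p\|Y\|_F$, which here equals $2u_p(n\ell)^{1/2}$. That shift causes a relative error of at least $\frac14\min\{1,u_p(n/k)^{1/2}\}$. Neither choice can achieve the bound in Theorem~\ref{th:main}(b).

\subsection{The standard model alone}

Keep the same $A$, let $\Omega$ be Gaussian, and let $n\ge\max\{8k,200\}$. The error $\tau\Omega$ arises if the $l$th term in entry $(i,j)$ of the ordinary product has relative error
\[
\tau\,\Omega_{ij}\operatorname{sign}(\Omega_{lj})/\|\Omega_{:,j}\|_1 .
\]
By Gaussian concentration, $\|\Omega_{:,j}\|_1\ge n/2$ and $|\Omega_{ij}|\le(6\log n)^{1/2}$ for all $i$ and $j$, except with probability at most $ke^{-0.044n}+k/n^2<1/12$. The relative errors are then at most $u_p$ for $\tau=nu_p/(5(\log n)^{1/2})$. By \eqref{eq:lower}, with probability at least $2/3$ and for \emph{every} shift,
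\[
\|A-\hA\|_2\ge\frac14\min\Big\{1,\frac{nu_p}{20k(\log n)^{1/2}}\Big\}\|A\|_F .
\]
We do not claim that these errors occur in IEEE arithmetic. They are allowed by the standard model, even with exact additions. An analysis that uses only that model therefore cannot remove the growth in $n$.

\subsection{The limit set by storage}

Let $\tau=u_p/4$. The matrices $\mathbf 1\mathbf 1^T$ and $(1-\tau)\mathbf 1\mathbf 1^T+\tau I$ have the same diagonal, and they coincide after rounding to nearest in precision $u_p$. Their distance in the spectral norm is $\tau(n-1)$. Any method that sees only the stored entries thus has error at least $u_p(n-1)/8$ on one of them, with probability at least $1/2$ if it is randomised.

In the spectral norm, $b_1=0$ for the first matrix, and $\Ex b_1=\tau(1+(n-1)/(k-2))$ for the second if $k\ge3$. For large $k$ these are negligible compared with $u_pn$. A term of order $u_p\|A\|_F$ in Theorem~\ref{th:main}(b) is therefore unavoidable. The theorem attains this order in the spectral norm when $\theta$ is fixed and both $\epsilon$ and $n^{1/2}\bu$ are $O(u_p)$.

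\section{Conclusions}\label{sec:con}

The condition number in \eqref{eq:CD} is not a property of the shifted Nystr\"om algorithm. Rounding errors are amplified by the weighted pseudoinverse, and that matrix is controlled by the exact error of the shifted approximation. With a Gaussian sketch and a split product, the shift can also be made small enough that the low precision contributes $O(\epsilon)\|A\|_F$ to the spectral norm error, which is the optimal order when $\epsilon=O(u_p)$.

Some limitations remain. The working precision term still grows polynomially with $n$, and $\epsilon$ reflects the depth of the summation. Like \cite{CD}, we exclude overflow and underflow. We do not know whether the splitting is necessary for IEEE round to nearest, or whether the powers of $k$ in the Frobenius norm bounds of Theorem~\ref{th:main}(b) and (c) can be reduced.

\appendix
\section{Details of the finite precision analysis}\label{app}

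We prove \eqref{eq:D1}, with the notation of the proof of Theorem~\ref{th:det}. Put
\[
\tau=k^{1/2}\|A\|_F+k\nu,\qquad\beta=\|\Delta\|_F^2/\alpha,\qquad x=\|\Delta_1\|_F/\alpha^{1/2}.
\]
We use $wT\le\alpha/\bu$, $\bu\ge12u$, $\bu\ge4k^2u$ and $u\le1/1200$.

First, $T\le\tau w+\|\Delta\|_F$. Multiplying by $T$ and using $T\|\Delta\|_F\le(T^2+\|\Delta\|_F^2)/2$ gives $T^2\le2\tau wT+\|\Delta\|_F^2$. Hence
\[
\|\Delta_\nu\|_F/\alpha^{1/2}\le\gamma_3(2\tau/\bu+\beta)^{1/2}\le1.25(u\tau)^{1/2}+0.003\,\beta^{1/2}.
\]

Second, $(A_\nu)_N\preceq A_\nu$ has rank $k$, so its trace is at most $\tau$. By \eqref{eq:M},
\[
\|A_\nu\Omega\hC^{-1}\|_F^2=\tr(A_\nu\Omega M^{-1}\Omega^TA_\nu)\le2\tau,\qquad\|\hC^{-1}\|_2\le\alpha^{-1/2}.
\]
Thus \eqref{eq:F} implies $\|\hF\|_F\le(2\tau)^{1/2}+x$. Since $\|\hC\|_F^2\le1.03\,\alpha/(4k^2u)$,
\[
\|\Delta_F\|_F/\alpha^{1/2}\le0.52\,u^{1/2}\big((2\tau)^{1/2}+x\big)\le0.74(u\tau)^{1/2}+0.016\,x .
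\]

Adding the three contributions to $\Delta_1$ and solving for $x$, we obtain $x\le1.02\,\beta^{1/2}+2.03(u\tau)^{1/2}$. The Cauchy--Schwarz inequality now gives
\[
3x^2\le3\Big(\frac{1.02^2}{4}+\frac{2.03^2}{60}\Big)(4\beta+60u\tau)\le4\beta+60u\tau=\eta ,
\]
which is \eqref{eq:D1}.

\end{document}
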